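\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathrm I}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\lge}{\log\tfrac1\eps}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diag}{diag}

\title{Query-Optimal Block-Encodings for Stable Sylvester Equations\\ at a Prescribed Normalization}
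\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many queries to each of $A$, $B$, and $C$ are needed to block-encode the solution of $AX+XB=C$ with a prescribed normalization $\beta$ and error $\eps\beta$. The inputs have exact unit block-encodings, the spectra of $A$ and $B$ lie in the open right half-plane, and $\norm X\le(1-\eta)\beta$ for a fixed $\eta>0$. Under a field-of-values gap $\mu$, and for $\beta\le1/\mu$, one circuit makes $O(\mu^{-1}\log(1/\eps))$ queries to $A$ and $B$ and $O((\mu\beta)^{-1}\log(1/\eps))$ queries to $C$. A single query to $C$ suffices once $\beta$ exceeds $1/(2\mu)$ by a fixed factor. The same bounds hold without a gap when $1/(2\mu)$ is replaced by a bound on two Gramians; for Lyapunov equations this parameter is the norm of the inverse Lyapunov operator. Under a strip-resolvent bound $\gamma$, and for $\beta\le5\gamma$, the factors multiplying $\log(1/\eps)$ are $\gamma^2/\max\{1,\beta\}$ and $\gamma^2/\beta$. For small $\eps$, large conditioning parameters, and $\beta$ away from the single-query threshold, we prove worst-case lower bounds that match all three counts up to constants.
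\end{abstract}

\tableofcontents

\section{Introduction}
The Sylvester equation
\begin{equation}\label{eq:syl}
AX+XB=C
\end{equation}
and its special case $B=A^*$, the Lyapunov equation, underlie stability analysis, model reduction, and the perturbation theory of invariant subspaces. Classical methods are surveyed in \cite{Simoncini}. One of the oldest, due to Smith \cite{Smith}, uses a Cayley transform to turn the solution into a geometric series.

In quantum linear algebra, a matrix is commonly supplied as a block of a unitary \cite{GSLW}. An algorithm for \eqref{eq:syl} in this model returns a circuit with a block close to $X/\beta$. The normalization $\beta$ is at best about $\norm X$, and any excess is paid for in each later use of the circuit.

Algorithms of this kind were given by Somma, Low, Berry, and Babbush \cite{SLBB}, Wang and Liu \cite{WL}, and Dalzell and Su \cite{DS}. Write $q_A,q_B,q_C$ for the three query counts. Under a field-of-values (FoV) gap $\mu$, the main theorem of \cite{WL} gives $\beta=O(\mu^{-2})$ with $q_A,q_B=\widetilde O(\mu^{-1})$ and $q_C=O(1)$. Under a strip-resolvent bound $\gamma$, it gives $\beta=O(\gamma^2)$ with $q_A,q_B=\widetilde O(\gamma)$. Here we treat $\beta$ as part of the input and determine the three counts in both regimes.

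\subsection{Tapered Cayley embeddings}
Amplifying a finished circuit lowers $\beta$, but multiplies all three counts by the same factor. We instead make $X/\beta$ a block of the inverse of one matrix, in which each oracle has its own weight. The algorithm has three parts:
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item a \emph{tapered embedding} of Smith's series, whose blocks are controlled by $\norm X$ and one Gramian of each coefficient (Theorem~\ref{thm:embed});
\item a \emph{multirate inversion}, which calls each oracle in proportion to its weight (Proposition~\ref{prop:inverse});
\item a \emph{unitary completion}, which removes the remaining constant from the normalization without a second logarithmic factor (Proposition~\ref{prop:unit}).
\end{enumerate}

\subsection{Main results}
Fix $\eta\in(0,\frac12]$; implied constants may depend on $\eta$. The inputs have exact unit block-encodings, the conditioning parameters are known, and $\beta$ is a given number with $\norm X\le(1-\eta)\beta$. The output has normalization exactly $\beta$ and error $\eps\beta$. In items (1)--(3), the spectra of $A$ and $B$ lie in the open right half-plane.

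\begin{enumerate}[leftmargin=2em,label=(\arabic*)]
\item \textbf{FoV gap and Gramian bounds.}
Let $\kappa$ bound the norms of the solutions of $AP+PA^*=\I$ and $B^*Q+QB=\I$. Theorem~\ref{thm:gram} gives
\[
q_A,q_B=O(\kappa\lge),\qquad
q_C=\begin{cases}1,&\beta\ge\kappa/(1-\eta),\\ O\bigl(\frac\kappa\beta\lge\bigr),&\text{otherwise.}\end{cases}
\]
Under a FoV gap one can take $\kappa=1/(2\mu)$. For a Lyapunov equation one can take $\kappa=1/\sep(A,-A^*)$.

\item \textbf{Strip-resolvent bound.}
For $\beta\le5\gamma$, Theorem~\ref{thm:strip} gives
\[
q_A,q_B=O\Bigl(\frac{\gamma^2}{\max\{1,\beta\}}\lge\Bigr),\qquad q_C=O\Bigl(\frac{\gamma^2}\beta\lge\Bigr).
\]
The choice $\beta=5\gamma$ is always allowed.

\item \textbf{Lower bounds.}
For small $\eps$ and large $1/\mu$, $\kappa$, or $\gamma$, these counts are optimal in the worst case (Theorem~\ref{thm:lower}). In item (1), this is proved for $q_A,q_B$ when $\beta\le2\kappa$ and for $q_C$ when $\beta\le\kappa/(1+\eta)$. Thus $\beta=1/(2\mu)$ is the sharp threshold for a single right-hand-side query under a FoV gap. For Lyapunov equations, the bound on $q_C$ is optimal for each individual $A$ (Theorem~\ref{thm:rhs}).

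\item \textbf{Generalized Sylvester equation.}
For $AXD+EXB=C$ under the weighted FoV hypothesis of \cite{WL}, Theorem~\ref{thm:gen} gives normalization $\norm{E^{-1}}\norm{D^{-1}}/(2(1-\eta)\mu)$ with $q_C=1$. This is smaller than the bound in \cite{WL} by a factor of order $1/\mu$.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Cost of reaching normalization $\beta\asymp\norm X$ under a FoV gap, for $1\le\beta\le1/(4\mu)$. Earlier circuits are followed by uniform amplification \cite{GSLW}; $\widetilde O$ hides logarithms.}\label{tab:main}
\medskip
\begin{tabular}{llll}
\toprule
Method & Normalization produced & $q_A,q_B$ & $q_C$\\
\midrule
Wang--Liu \cite{WL} & $O(\mu^{-2})$ & $\widetilde O(\mu^{-3}\beta^{-1})$ & $\widetilde O(\mu^{-2}\beta^{-1})$\\
Somma et al.\ \cite{SLBB} & $\widetilde O(\mu^{-1})$ & $\widetilde O(\mu^{-2}\beta^{-1})$ & $\widetilde O(\mu^{-1}\beta^{-1})$\\
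Dalzell--Su \cite{DS} & $\widetilde O(\norm X)$ & $\widetilde O(\mu^{-1})$ & $\widetilde O(\mu^{-1})$\\
This paper & $\beta$ & $\Theta(\mu^{-1}\lge)$ & $\Theta(\mu^{-1}\beta^{-1}\lge)$\\
\bottomrule
\end{tabular}
\end{table}

At $\beta=\mu^{-1/2}$, each earlier row of Table~\ref{tab:main} exceeds the optimum by at least $\mu^{-1/2}$ in one column. At the two ends of the range, the gain over the best earlier row is logarithmic.

\subsection{Relation to prior work}
The closest work is that of Dalzell and Su \cite{DS}. Under a spectral-set condition with gap $\delta$, they obtain a nearly normalized encoding of $X$ with $\widetilde O(1/\delta)$ queries in total. The scaling of one block row and one block column in Section~\ref{sec:general} is their two-sided form of the block preconditioning of Low and Su \cite{LS}. We add separate optimal counts for the three oracles, an exactly prescribed normalization, and a Gramian hypothesis. A decay bound $\norm{e^{-tA}},\norm{e^{-tB}}\le Ke^{-\delta t}$ gives $\kappa\le K^2/(2\delta)$, but no such bound is required.

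Somma et al.\ \cite{SLBB} use one query to $C$ and, for positive Hermitian part, lose logarithmic factors in both normalization and cost. They also treat normal matrices without half-plane separation, which we do not, and they pose tight lower bounds as an open problem. Simon, Berry, and Somma \cite{SBS} write the solution of a Sylvester differential equation as an overlap of history states; our single-query circuit uses a factorization of the same kind. Lower bounds that are tight up to logarithms are known for their entry-estimation problem and for algebraic Riccati equations \cite{Riccati}. For linear systems with state output, simultaneous optimality in two oracles is due to Gao, Ji, and Liu \cite{GJL}.

In the strip regime with $1\le\beta\le5\gamma$, amplifying the direct method of \cite[Remark~6.4]{WL} already gives our upper bound up to logarithms. The main contribution there is the lower bound, which shows that constant normalization requires order $\gamma^2$ queries.

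Calling different oracles at different rates is an idea from the transducer framework of Belovs, Jeffery, and Yolcu \cite{BJY}. High-precision transducer methods appear in \cite{ADSZZ} and in Low's multivariate signal processing \cite{Low}, which simulates sums of separately queried Hamiltonians. Proposition~\ref{prop:inverse} is a variant of this principle, proved here in the form we need. Completing a contraction to an isometry before oblivious amplification is used for propagators in \cite{Passive}. The lower bounds use the polynomial method \cite{BBCMW} and a chain of Hatano--Nelson type \cite{HN}.

\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:embed} constructs the embedding, and Section~\ref{sec:multi} gives the two implementation tools. Sections~\ref{sec:ordinary} and~\ref{sec:gen} apply them to ordinary and generalized equations. Section~\ref{sec:lower} proves the lower bounds. Standard block-encoding facts are listed in Appendix~\ref{app}.

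\section{Model and regimes}\label{sec:model}
\subsection{Norms and Gramians}
The input matrices are $n\times n$, with $n$ a power of two, and $\norm\cdot$ is the spectral norm. We call a matrix \emph{stable} if its spectrum lies in the open right half-plane. Put
\[
H(A):=\tfrac12(A+A^*),\qquad \sep(A,-B):=\min_{\norm X=1}\norm{AX+XB},\qquad M:=\begin{bmatrix}A&C\\0&-B\end{bmatrix}.
\]
For stable $A$ and $B$, the Gramians
\[
P:=\int_0^\infty e^{-tA}e^{-tA^*}dt,\qquad Q:=\int_0^\infty e^{-tB^*}e^{-tB}dt
\]
solve $AP+PA^*=\I$ and $B^*Q+QB=\I$. Let $\gamma_A:=\sup_{t\in\R}\norm{(A+it\I)^{-1}}$, and define $\gamma_B$ likewise. The following facts are classical; see \cite{HK} for the last one.

\begin{lemma}[Gramian bounds]\label{lem:gram}
Let $A$ and $B$ be stable.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item $\gamma_A\le2\norm P$ and $\gamma_B\le2\norm Q$.
\item If $H(A),H(B)\succeq\mu\I$, then $\norm P,\norm Q\le1/(2\mu)$.
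\item If $B=A^*$, then $P=Q$ and $\norm P=1/\sep(A,-A^*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $v$, we have $1=2\operatorname{Re}v^*(A+it\I)Pv\le2\norm{(A+it\I)^*v}\norm P$. This gives (a) for $A$; apply it to $B^*$ for the other half. Part (b) follows from $\norm{e^{-tA}},\norm{e^{-tB}}\le e^{-\mu t}$. Cauchy--Schwarz applied to $X=\int_0^\infty e^{-tA}Ce^{-tB}dt$ gives $\norm X\le(\norm P\norm Q)^{1/2}\norm C$. When $B=A^*$, equality holds at $C=\I$.
\end{proof}

\subsection{Block-encodings}
\begin{definition}[Block-encoding]
A unitary $U$ is an $(\alpha,\delta)$-block-encoding of $T$ if $\norm{T-\alpha(\bra0\otimes\I)U(\ket0\otimes\I)}\le\delta$, where $\ket0$ is the zero state of an ancilla register. It is an \emph{exact unit} block-encoding if $(\alpha,\delta)=(1,0)$.
\end{definition}

\begin{assumption}[Access]
Each input matrix is supplied by an exact unit block-encoding with $m$ ancillas. A call to it or to its adjoint, controlled or not, is one query.
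\end{assumption}

This assumption is in force throughout, so all input matrices have norm at most one. The other gates may depend on the numerical parameters but not on the oracles. We always take $\eps\in(0,\frac12]$. An absolute error $\eps'$, as used in \cite{WL}, corresponds to $\eps=\eps'/\beta$.

\subsection{Three regimes of interest}
The first two regimes are the hypotheses of \cite[Theorems~6.2 and~6.3]{WL}.

\begin{assumption}[FoV gap regime (R1)]
$H(A),H(B)\succeq\mu\I$ for a known $\mu>0$, and $\norm M\le1$.
\end{assumption}
\begin{assumption}[Strip-resolvent regime (R2)]
$A$ and $B$ are stable, $\norm M\le1$, and $\norm{(z\I-M)^{-1}}\le\gamma$ for a known $\gamma$ on some strip $|\operatorname{Re}z|\le a_0$ with $a_0\in(0,1)$.
\end{assumption}
\begin{assumption}[Gramian regime (R3)]
$A$ and $B$ are stable, and $\norm P,\norm Q\le\kappa$ for a known $\kappa$.
\end{assumption}

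By Lemma~\ref{lem:gram}, (R1) implies (R3) with $\kappa=1/(2\mu)$. Our algorithms never use $\norm M\le1$, but our hard instances for (R1) and (R2) satisfy it.

\section{Tapered Cayley embedding for Sylvester equations}\label{sec:embed}
\subsection{The embedding identity}
We treat $AXD+EXB=C$ from the start; the ordinary equation is the case $E=D=\I$. With $A_\pm:=E\pm A$ and $B_\pm:=D\pm B$, all of norm at most $2$, it reads
\begin{equation}\label{eq:stein}
A_+XB_+-A_-XB_-=2C.
\end{equation}
Assume that $A_+$ and $B_+$ are invertible and that $T_A:=A_+^{-1}A_-$ and $T_B:=B_-B_+^{-1}$ have spectral radius below one. For $E=D=\I$, this says that $A$ and $B$ are stable.

On $\C^N$ with basis $\ket0,\dots,\ket{N-1}$, let $Z\ket k=\ket{k+1}$ for $k<N-1$ and $Z\ket{N-1}=0$. Let $\Delta\ket k=(1-k/N)\ket k$ and $\ee:=\ket0\otimes\I$. We also write $\Delta$ for $\Delta\otimes\I$. Define
\[
L_A:=\I\otimes A_+-Z^*\otimes A_-,\qquad L_B:=\I\otimes B_+-Z\otimes B_-,\qquad Y:=2L_A^{-1}(\Delta\otimes C)L_B^{-1}.
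\]
Since $Z$ is nilpotent,
\begin{equation}\label{eq:series}
L_A^{-1}=\sum_{k<N}Z^{*k}\otimes T_A^kA_+^{-1},\qquad L_B^{-1}=\sum_{k<N}Z^k\otimes B_+^{-1}T_B^k.
\end{equation}
We compare $Y$ with
\begin{equation}\label{eq:toep}
\mathcal T:=(\I\otimes XB_+)L_B^{-1}+L_A^{-1}(Z^*\otimes A_-X).
\end{equation}
By \eqref{eq:series}, the $(j,k)$ block of $\mathcal T$ is $XT_B^{j-k}$ for $j\ge k$ and $T_A^{k-j}X$ for $j\le k$.

\begin{definition}[Admissible bounds]
Numbers $g_A\ge\max\{1,u_A\}$ and $g_B\ge\max\{1,u_B\}$, together with $u_A$ and $u_B$, are \emph{admissible} if, for all $N$,
\[
\norm{L_A^{-1}}\le g_A,\qquad\norm{\ee^*L_A^{-1}}\le u_A,\qquad\norm{L_B^{-1}}\le g_B,\qquad\norm{L_B^{-1}\ee}\le u_B.
\]
Put $g:=\max\{g_A,g_B\}$ and $\kappa_*:=2u_Au_B$. A \emph{coupling bound} is a number $\nu$ with $\norm{\mathcal T}\le\nu$ for all $N$.
\end{definition}

\begin{theorem}[Tapered embedding]\label{thm:embed}
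For admissible bounds and $N\ge10g^2$,
\begin{gather}
\norm{\ee^*Y\ee-X}\le10g^2\norm X/N,\label{eq:corner}\\
\norm{Y\ee}\le4u_B\norm X,\qquad\norm{\ee^*Y}\le4u_A\norm X,\qquad\norm Y\le3(g_A+g_B)\norm X.\label{eq:blocks}
\end{gather}
Moreover, $\norm X\le\kappa_*$. If $\nu$ is a coupling bound, then $\norm X\le\nu$ and $\norm Y\le2\nu$.
\end{theorem}
\begin{proof}
The taper satisfies $Z^*\Delta Z=\Delta-\I/N$, including at the last index, and $Z^*\Delta=\Delta Z^*-Z^*/N$. The first relation and \eqref{eq:stein} give
\[
L_A(\Delta\otimes XB_+)+(Z^*\Delta\otimes A_-X)L_B=2\Delta\otimes C+\tfrac1N\I\otimes A_-XB_-.
\]
Multiply by $L_A^{-1}$ on the left and $L_B^{-1}$ on the right, and use the second relation:
\[
Y-\Delta\mathcal T=\bigl([L_A^{-1},\Delta]-\tfrac1NL_A^{-1}\bigr)(Z^*\otimes A_-X)-\tfrac1NL_A^{-1}(\I\otimes A_-XB_-)L_B^{-1}.
\]
Since $[L_A,\Delta]=Z^*\otimes A_-/N$, we have $\norm{[L_A^{-1},\Delta]}\le2g^2/N$. Therefore
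\[
\norm{Y-\Delta\mathcal T}\le10g^2\norm X/N\le\norm X.
\]
The block description of $\mathcal T$ shows that
\[
\ee^*\mathcal T\ee=X,\qquad\mathcal T\ee=(\I\otimes XB_+)L_B^{-1}\ee,\qquad\ee^*\mathcal T=\ee^*L_A^{-1}(\I\otimes A_+X),
\]
and \eqref{eq:toep} gives $\norm{\mathcal T}\le2(g_A+g_B)\norm X$. Now use $\ee^*\Delta=\ee^*$, $\norm\Delta=1$, and $u_A,u_B\ge\frac12$, which holds because $\norm{A_+^{-1}},\norm{B_+^{-1}}\ge\frac12$. This proves \eqref{eq:corner}, \eqref{eq:blocks}, and the claims about $\nu$. Finally, $\norm{\ee^*Y\ee}\le2u_Au_B$, and letting $N\to\infty$ gives $\norm X\le\kappa_*$.
\end{proof}

The slow convergence in \eqref{eq:corner} is harmless, because $N$ will affect only the size of a register.

\subsection{Conditioning bounds}
\begin{lemma}[Admissible bounds for the ordinary equation]\label{lem:adm}
Let $E=D=\I$, and let $A$ and $B$ be stable. Then
\[
\norm{L_A^{-1}}\le\tfrac32\gamma_A,\qquad\norm{L_B^{-1}}\le\tfrac32\gamma_B,\qquad\norm{\ee^*L_A^{-1}}^2\le\tfrac12\norm P,\qquad\norm{L_B^{-1}\ee}^2\le\tfrac12\norm Q.
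\]
Under \textup{(R2)}, $\gamma_A,\gamma_B\le\gamma$, and $\frac52\gamma$ is a coupling bound.
\end{lemma}
\begin{proof}
The norm of a finite block Toeplitz matrix is at most the supremum of its symbol on the unit circle. Parametrize the circle by $z=(1-it)/(1+it)$. By \eqref{eq:series}, the symbol of $L_B^{-1}$ is
\[
(B_+-zB_-)^{-1}=\tfrac12(1+it)(B+it\I)^{-1}=\tfrac12\bigl(\I+B_-(B+it\I)^{-1}\bigr).
\]
Its norm is at most $\frac32\gamma_B$, since $\gamma_B\ge\norm{B^{-1}}\ge1$. The identity $B_+^*QB_+-B_-^*QB_-=2\I$ gives $Q=2\sum_{k\ge0}(B_+^{-1}T_B^k)^*(B_+^{-1}T_B^k)$, which bounds $L_B^{-1}\ee$. The bounds for $A$ follow by taking adjoints.

Up to signs, the nonzero blocks of $(it\I-M)^{-1}$ are $(A-it\I)^{-1}$, $(B+it\I)^{-1}$, and $(A-it\I)^{-1}C(B+it\I)^{-1}$. Under (R2), each has norm at most $\gamma$. By \eqref{eq:stein}, the symbol of $\mathcal T$ is
\begin{align*}
XB_+(B_+-zB_-)^{-1}+(A_+-\bar zA_-)^{-1}\bar zA_-X
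&=2(A_+-\bar zA_-)^{-1}C(B_+-zB_-)^{-1}\\
&=\tfrac12(1+t^2)(A-it\I)^{-1}C(B+it\I)^{-1}.
\end{align*}
For $|t|\le2$ its norm is at most $\frac52\gamma$. For $|t|\ge2$ it is at most $(1+t^2)/(2(|t|-1)^2)\le\frac52\le\frac52\gamma$.
\end{proof}

\section{Multirate implementation of inverse blocks}\label{sec:multi}
In this section, $L=\sum_{j=1}^Jw_jL_j$ with known weights $w_j>0$, and $U_j$ is an exact unit block-encoding of $L_j$. Constants may depend on $J$, which is at most four in our applications.

\subsection{Inversion with separate query rates}
\begin{lemma}[Cotangent approximation]\label{lem:cot}
For $\theta_0\in(0,1]$ and $\delta\in(0,\frac12]$, there is a trigonometric polynomial $f(\theta)=\sum_kf_ke^{ik\theta}$ of degree $O(\theta_0^{-1}\log\frac1\delta)$ with $\sum_k|f_k|=O(1/\theta_0)$ and
\[
|f(\theta)-\cot(\theta/2)|\le4\delta/\theta_0\qquad(\theta_0\le|\theta|\le\pi).
\]
\end{lemma}
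\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[-\frac12,\frac12]$ and equals one on $[-\frac14,\frac14]$. The Fourier coefficients $\chi_k$ of $\chi(\theta/\theta_0)$ on $[-\pi,\pi]$ are $O(\theta_0(1+|k|\theta_0)^{-3})$. Hence $\sum_k|k\chi_k|=O(1/\theta_0)$.

Let $p=\lceil8\pi/\theta_0\rceil$, and let $\rho$ be the probability density proportional to $\bigl(\frac{\sin(p\theta/2)}{p\sin(\theta/2)}\bigr)^{2l}$. It has degree less than $lp$. The quotient is at least $0.95$ for $|\theta|\le1/p$ and has modulus at most $\pi/(p|\theta|)$ on $[-\pi,\pi]$. Integrating shows that $\rho$ has mass at most $2\pi3^{-l}$ outside $[-\theta_0/4,\theta_0/4]$. Choose $l=O(\log\frac1\delta)$ to make this at most $\delta$.

The periodic convolution $\psi=\chi(\cdot/\theta_0)*\rho$ has degree less than $lp$ and coefficients $|\psi_k|\le|\chi_k|$. Also $1-\delta\le\psi(0)\le1$, and $0\le\psi(\theta)\le\delta$ for $\theta_0\le|\theta|\le\pi$. Set
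\[
f(\theta):=(\psi(0)-\psi(\theta))\cot(\theta/2)=-i\sum_k\psi_k(1+e^{i\theta})\frac{1-e^{ik\theta}}{1-e^{i\theta}}.
\]
The first expression gives the error bound. In the second, the $k$th term has degree at most $|k|$ and absolute coefficient sum at most $2|k\psi_k|$.
\end{proof}

\begin{proposition}[Multirate inverse]\label{prop:inverse}
If $\norm{L^{-1}}\le1$, then $L^{-1}$ has an $(O(1),\eps)$-block-encoding that makes $O((1+w_j)\lge)$ queries to $U_j$ for every $j$.
\end{proposition}
\begin{proof}
The unitary $\widehat U_j=\ket0\bra1\otimes U_j+\ket1\bra0\otimes U_j^*$ squares to $\I$ and encodes the Hermitian dilation $G_j$ of $L_j$. Put
\begin{equation}\label{eq:dil}
G:=\sum_jw_jG_j=\begin{bmatrix}0&L\\L^*&0\end{bmatrix},\qquad G^{-1}=\begin{bmatrix}0&(L^{-1})^*\\L^{-1}&0\end{bmatrix}.
\end{equation}
It suffices to encode $G^{-1}$. Let $w=\sum_jw_j\ge\norm L\ge1$ and $d_j=\lceil w/\max\{1,w_j\}\rceil$. Then $d_j\le2w$ and $w_jd_j\le2w$.

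\smallskip\noindent\emph{The walk.}
Add a register with states $\ket{j,r}$, $0\le r<d_j$. Let $S$ send $\ket{j,r}$ to $\ket{j,r+1\bmod d_j}$ and apply $i\widehat U_j$ when $r=d_j-1$. Define an isometry, a reflection, and a unitary by
\[
Vv:=\sum_j\sqrt{w_j/w}\,\ket{j,0}\ket0v,\qquad\mathcal R:=\I-2VV^*,\qquad W:=\mathcal RS,
\]
where $\ket0$ is the state of a common ancilla register for the $U_j$.

For $U\in\{S,W\}$ and $|z|<1$, put $\Psi_U=V^*(\I-zU)^{-1}V$ and $\Phi_U=2\Psi_U-\I$. Since $W-S=2VV^*W$, the resolvent identity gives $\Psi_W-\Psi_S=2\Psi_S(\Psi_W-\I)$. Equivalently,
\begin{equation}\label{eq:recip}
\Phi_S(z)\Phi_W(z)=\I.
\end{equation}
Branch $j$ contributes to $V^*S^kV$ only when $d_j$ divides $k$. Summing the geometric series and using $\widehat U_j^2=\I$, we obtain
\[
w\Phi_S(z)=\sum_jw_j\frac{(1-z^{2d_j})\I+2iz^{d_j}G_j}{1+z^{2d_j}}.
\]

\smallskip\noindent\emph{The phase gap.}
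Let $\theta_0=1/(8Jw)$. For $|\theta|\le\theta_0$ we have $|d_j\theta|\le\frac14$, so $\Phi_S$ extends continuously to $e^{i\theta}$, with
\[
w\Phi_S(e^{i\theta})=i\sum_jw_j\bigl(\sec(d_j\theta)G_j-\tan(d_j\theta)\I\bigr).
\]
This differs from $iG$ by at most $2|\theta|\sum_jw_jd_j\le\frac12$ and is therefore invertible. By \eqref{eq:recip}, $\Phi_W$ has no pole on this arc. If $W=\sum_\theta e^{i\theta}\Pi_\theta$ is the spectral decomposition, with $\theta\in(-\pi,\pi]$, then
\[
\Phi_W(z)=\sum_\theta\frac{1+ze^{i\theta}}{1-ze^{i\theta}}V^*\Pi_\theta V.
\]
Hence $\Pi_\theta V=0$ for $|\theta|\le\theta_0$. Letting $z\to1$ in \eqref{eq:recip} gives
\[
G^{-1}=-\frac1w\sum_{|\theta|>\theta_0}\cot(\theta/2)V^*\Pi_\theta V.
\]
Take $f$ from Lemma~\ref{lem:cot} with $\delta=\eps/(32J)$. Then $-w^{-1}\sum_kf_kV^*W^kV$ is within $\eps$ of $G^{-1}$. Its absolute coefficient sum is $O(1)$, and its degree is $k_{\max}=O(w\lge)$.

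\smallskip\noindent\emph{Batching the queries.}
Let $S_0$ be $S$ without the oracle calls. Let $O_t$ apply $i\widehat U_j$ on all of branch $j$, for each $j$ with $d_j\mid t$. Let $\Xi_t$ apply $i\widehat U_j$ at the positions $(j,r)$ with $r>(t\bmod d_j)$. Then
\[
\Xi_tS=S_0O_t\Xi_{t-1}.
\]
Indeed, both sides advance $(j,r)$ by one position. Both apply $i\widehat U_j$ once if $d_j\mid t$ or $r>((t-1)\bmod d_j)$, and otherwise apply no oracle. Since $\Xi_t$ is the identity at the positions $(j,0)$, it fixes the range of $V$ and commutes with $\mathcal R$. Thus $\mathcal RS_0O_t=\Xi_tW\Xi_{t-1}^{-1}$, and
\[
V^*W^kV=V^*(\mathcal RS_0O_k)\cdots(\mathcal RS_0O_1)V\qquad(k\ge0).
\]
With $k$ in superposition, perform step $t$ conditionally on $t\le k$. This uses $\lfloor k_{\max}/d_j\rfloor=O((1+w_j)\lge)$ calls to $\widehat U_j$. Negative $k$ use the adjoint circuit. The linear-combination rule completes the proof.
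\end{proof}

\subsection{Unit normalization}
A \emph{coordinate projector} fixes the values of some qubits, possibly none.

\begin{proposition}[Unit-normalized inverse block]\label{prop:unit}
Let $\Pi_1,\Pi_2$ be coordinate projectors. Suppose $\norm{L^{-1}}\le9$ and $\norm{\Pi_1L^{-1}\Pi_2}\le1-\eta$. Then $\Pi_1L^{-1}\Pi_2$ has a $(1,\eps)$-block-encoding that makes $O((1+w_j)\lge)$ queries to $U_j$ for every $j$.
\end{proposition}
\begin{proof}
Take $G$ from \eqref{eq:dil}, and put $\Pi=\Pi_2\oplus\Pi_1$ and $F=\Pi G^{-1}\Pi$. The matrix $F$ is Hermitian, has norm at most $1-\eta$, and has the target as its lower-left block. For $t\in[-1,1]$, the Woodbury formula gives
\[
(G-t\Pi)^{-1}=G^{-1}+tG^{-1}\Pi(\I-tF)^{-1}\Pi G^{-1}.
\]
Consequently,
\[
\norm{(G-t\Pi)^{-1}}\le R:=9+81/\eta,\qquad(\I-tF)^{-1}=\I+t\Pi(G-t\Pi)^{-1}\Pi.
\]
Let $K$ be a power of two, $t_l=\cos(2\pi l/K)$, and $\mathcal G=\sum_{l<K}\ket l\bra l\otimes(G-t_l\Pi)$. This is a sum of the $J$ original terms and one oracle-free term of weight one. Apply Proposition~\ref{prop:inverse}, with error $\delta$, to $9G$ and to $R\mathcal G$. Using the uniform superposition over $l$, we obtain $(O(1),O(\delta))$-block-encodings of $F$ and of
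\[
F_K:=\frac1K\sum_{l<K}(\I-t_lF)^{-1}.
\]

For $|y|<1$, the mean of $(1-y\cos\phi)^{-1}$ over the circle is $(1-y^2)^{-1/2}$. The $K$-point rule is exact on $\cos^k\phi$ for $k<K$. Expanding in powers of $F$ gives
\[
\norm{F_K-(\I-F^2)^{-1/2}}\le2(1-\eta)^K/\eta\le\delta
\]
for some $K=O(\log\frac1\delta)$. Thus $F+i(\I-F^2)F_K$ provides an $(O(1),O(\delta))$-block-encoding of the unitary $\mathcal U=F+i(\I-F^2)^{1/2}$. A constant number of rounds of oblivious amplification (Lemma~\ref{lem:oaa}) makes this a $(1,O(\delta))$-block-encoding. Finally, $F=\frac12(\mathcal U+\mathcal U^*)$ has normalization one. Take $\delta$ to be a small constant multiple of $\eps$.
\end{proof}

\section{Ordinary Sylvester equation}\label{sec:ordinary}
We state the regime-specific results first. Both follow from Theorem~\ref{thm:general} below.

\subsection{Algorithms in the three regimes}
\begin{theorem}[Gramian and FoV gap regimes]\label{thm:gram}
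Assume \textup{(R3)}, or assume \textup{(R1)} and put $\kappa=1/(2\mu)$. If $\norm X\le(1-\eta)\beta$, then $X$ has a $(\beta,\eps\beta)$-block-encoding with
\[
q_A,q_B=O(\kappa\lge),\qquad
q_C=\begin{cases}1,&\beta\ge\kappa/(1-\eta),\\ O\bigl(\frac\kappa\beta\lge\bigr),&\text{otherwise.}\end{cases}
\]
In the first case, the hypothesis on $\norm X$ holds automatically. If $A$ is stable and $B=A^*$, any known $\kappa\ge1/\sep(A,-A^*)$ may be used.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:gram} gives $1\le\gamma_A,\gamma_B\le2\kappa$. By Lemma~\ref{lem:adm}, the bounds $g_A=g_B=3\kappa$ and $u_A=u_B=\sqrt{\kappa/2}$ are admissible. They give $\kappa_*=\kappa$, so $\norm X\le\kappa$. Apply Theorem~\ref{thm:general}(iii) in the first case and Theorem~\ref{thm:general}(i) in the second. The last statement is Lemma~\ref{lem:gram}(c).
\end{proof}

\begin{theorem}[Strip-resolvent regime]\label{thm:strip}
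Assume \textup{(R2)}. Then $\norm X\le\frac52\gamma$. If $\norm X\le(1-\eta)\beta$, then $X$ has a $(\beta,\eps\beta)$-block-encoding with
\[
q_A,q_B=O\Bigl(\Bigl(\gamma+\frac{\gamma^2}{\max\{1,\beta\}}\Bigr)\lge\Bigr),\qquad q_C=O\Bigl(\Bigl(1+\frac{\gamma^2}\beta\Bigr)\lge\Bigr).
\]
If $(1-\eta)\beta\ge\frac92\gamma^2$, one can take $q_C=1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:adm}, we may use $g_A=g_B=u_A=u_B=\frac32\gamma$ and $\nu=\frac52\gamma$. Then $\kappa_*=\frac92\gamma^2$, and Theorem~\ref{thm:embed} gives $\norm X\le\nu$. In Theorem~\ref{thm:general}, use (i) for $\beta\le1$, (ii) for $\beta>1$, and (iii) for the last statement.
\end{proof}

\subsection{General embedding theorem}\label{sec:general}
\begin{theorem}[Block-encoding from admissible bounds]\label{thm:general}
In the setting of Section~\ref{sec:embed}, suppose admissible bounds are known and $\norm X\le(1-\eta)\beta$. Put $c=\kappa_*/\beta$, and choose $a,b$ in one of the following ways:
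\begin{enumerate}[leftmargin=2.5em,label=\textup{(\roman*)}]
\item $a=g_A+\kappa_*$ and $b=g_B+\kappa_*$;
\item $a=g_A+u_A\nu/\beta$ and $b=g_B+u_B\nu/\beta$, for a known coupling bound $\nu$;
\item $a=g_A$ and $b=g_B$, provided $\kappa_*\le(1-\eta)\beta$.
\end{enumerate}
Then $X$ has a $(\beta,\eps\beta)$-block-encoding with
\[
q_A,q_E=O(a\lge),\qquad q_B,q_D=O(b\lge),\qquad q_C=O((1+c)\lge),
\]
and with $q_C=1$ in case \textup{(iii)}. The number of additional arbitrary two-qubit gates is at most $a+b+c$ times a polynomial in $m$ and $\log((a+b+c)/\eps)$.
\end{theorem}
\begin{proof}
Let $N$ be the least power of two with $N\ge20g^2/\min\{\eps,\eta\}$. By \eqref{eq:corner}, $\widetilde X:=\ee^*Y\ee$ satisfies
\[
\norm{\widetilde X-X}\le\eps\beta/2,\qquad\norm{\widetilde X}\le(1-\eta/2)\beta.
\]
Put $r=a/u_A\ge1$, $s=b/u_B\ge1$, and $\Sigma_x=\I+(x-1)\ee\ee^*$. Then
\begin{equation}\label{eq:diag}
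\norm{a^{-1}\Sigma_rL_A^{-1}}\le(g_A+ru_A)/a\le2,\qquad\norm{b^{-1}L_B^{-1}\Sigma_s}\le2.
\end{equation}

\smallskip\noindent\emph{Cases (i) and (ii).}
Since $c/(2ab)=1/(rs\beta)$, we have
\[
\mathcal L:=\begin{bmatrix}aL_A\Sigma_r^{-1}&-c\,\Delta\otimes C\\0&b\Sigma_s^{-1}L_B\end{bmatrix},\qquad
\mathcal L^{-1}=\begin{bmatrix}a^{-1}\Sigma_rL_A^{-1}&(rs\beta)^{-1}\Sigma_rY\Sigma_s\\0&b^{-1}L_B^{-1}\Sigma_s\end{bmatrix}.
\]
Thus $\ee^*[\mathcal L^{-1}]_{12}\ee=\widetilde X/\beta$. Expanding $\Sigma_r$ and $\Sigma_s$ gives
\[
\norm{[\mathcal L^{-1}]_{12}}\le1+\frac{\norm{Y\ee}}{r\beta}+\frac{\norm{\ee^*Y}}{s\beta}+\frac{\norm Y}{rs\beta}.
\]
In case (i), \eqref{eq:blocks} bounds the three fractions by $2\kappa_*/a$, $2\kappa_*/b$, and $3\kappa_*(g_A+g_B)/(2ab)$. Each is at most $2$. In case (ii), we have $\norm Y\le2\nu$ and $r,s\ge\max\{1,\nu/\beta\}$, so again each is at most $2$. Together with \eqref{eq:diag}, this gives $\norm{\mathcal L^{-1}}\le9$.

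Write $L_A=(\I-Z^*)\otimes E+(\I+Z^*)\otimes A$, and similarly for $L_B$. By Appendix~\ref{app}, the three nonzero blocks of $\mathcal L$ have exact block-encodings with weights $4a$, $4b$, and $c$. These use $O(1)$ queries to $(A,E)$, to $(B,D)$, and to $C$, respectively. Proposition~\ref{prop:unit}, with $\eta/2$ and $\eps/2$, now encodes $\widetilde X/\beta$ with normalization one and the stated counts.

\smallskip\noindent\emph{Case (iii).}
Let $\vartheta=\sqrt{1-\eta}\le1-\eta/2$. By \eqref{eq:diag}, Proposition~\ref{prop:unit} applies to $\vartheta^{-1}aL_A\Sigma_r^{-1}$ with projectors $(\ee\ee^*,\I)$ and to $\vartheta^{-1}b\Sigma_s^{-1}L_B$ with projectors $(\I,\ee\ee^*)$. It gives $(1,\eps/4)$-block-encodings of
\[
\vartheta\,\ee\ee^*L_A^{-1}/u_A\qquad\text{and}\qquad\vartheta\,L_B^{-1}\ee\ee^*/u_B,
\]
both of which have norm at most $\vartheta$. Placing one copy of $\Delta\otimes C$ between them encodes $(1-\eta)\widetilde X/\kappa_*$ with error $\eps/2$. Raise the normalization from $\kappa_*/(1-\eta)$ to $\beta$.

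\smallskip\noindent\emph{Gates.}
There are $O((a+b+c)\lge)$ walk steps, and preparing the coefficients $f_k$ takes a number of gates linear in this quantity. Besides its queries, each step uses only increments, comparisons, reflections, and controlled rotations on $O(m+\log((a+b+c)/\eps))$ qubits.
\end{proof}

\section{Generalized Sylvester equation}\label{sec:gen}
The next hypothesis is the weighted FoV condition of \cite[Theorem~7.2]{WL}, where the normalization is $O(\norm{E^{-1}}\norm{D^{-1}}\mu^{-2})$.

\begin{theorem}[Weighted FoV gap]\label{thm:gen}
Let $E,D\succ0$. Suppose $\widehat A=E^{-1/2}AE^{-1/2}$ and $\widehat B=D^{-1/2}BD^{-1/2}$ have norm at most one and Hermitian parts at least $\mu\I$. Suppose $\mu$, $\norm{E^{-1}}$, and $\norm{D^{-1}}$ are known, and put $\kappa_*=\norm{E^{-1}}\norm{D^{-1}}/(2\mu)$. For $\beta=\kappa_*/(1-\eta)$, the solution of $AXD+EXB=C$ has a $(\beta,\eps\beta)$-block-encoding with
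\[
q_A,q_E=O\bigl(\norm{E^{-1}}\mu^{-1}\lge\bigr),\qquad q_B,q_D=O\bigl(\norm{D^{-1}}\mu^{-1}\lge\bigr),\qquad q_C=1.
\]
Any smaller $\beta\ge\norm X/(1-\eta)$ is attained with $O(\kappa_*\lge)$ queries to each coefficient and $q_C=O(\frac{\kappa_*}\beta\lge)$.
\end{theorem}
\begin{proof}
We have $A_\pm=E^{1/2}(\I\pm\widehat A)E^{1/2}$. Hence $T_A$ is similar to the Cayley transform of $\widehat A$, and $L_A=(\I\otimes E^{1/2})L_{\widehat A}(\I\otimes E^{1/2})$. By Lemmas~\ref{lem:gram} and~\ref{lem:adm}, the bounds $g_A=3\norm{E^{-1}}/(2\mu)$ and $u_A=\norm{E^{-1}}/(2\sqrt\mu)$ are admissible, together with their analogues for $(B,D)$. They give the stated $\kappa_*$, and $g_A,g_B\le3\kappa_*$. Apply Theorem~\ref{thm:general}(iii) and (i).
\end{proof}

\section{Query lower bounds}\label{sec:lower}
A circuit \emph{solves} a class of inputs if it is a $(\beta,\eps\beta)$-block-encoding of $X$ for every member with $\norm X\le(1-\eta)\beta$ and every choice of exact unit oracles with $m\ge3$ ancillas. A lower bound on one count places no restriction on the other two.

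\subsection{An amplification bound}
For a fixed contraction $K_1$, tensoring a unitary dilation with a one-qubit rotation encodes $K_1\sin\theta$. One more ancilla encodes $\frac12(K_0+K_1\sin\theta)$ for any contraction $K_0$. The entries of these oracles have trigonometric degree at most one in $\theta$. After $q$ queries, any amplitude of a circuit is therefore a trigonometric polynomial of degree at most $q$. It is bounded by one for all real $\theta$, whether or not the input belongs to the class.

\begin{lemma}[Cost of a linear gain]\label{lem:gain}
Let $\zeta\in(0,\frac12]$ and $\lambda\ge1+\eta$. Let $p$ be a trigonometric polynomial of degree at most $q$, with $|p|\le1$ on $\R$ and $|p(\theta)-\lambda\sin\theta|\le\eps$ for $|\theta|\le\zeta/\lambda$. If $\eps\le\eps_0(\zeta,\eta)$, then $q=\Omega(\lambda\lge)$, with a constant depending only on $\zeta$ and $\eta$.
\end{lemma}
\begin{proof}
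Put $f(y)=p(y/\lambda)-\lambda\sin(y/\lambda)$, so that $|f|\le\eps$ on $[-\zeta,\zeta]$. The maximum principle gives $|p(z)|\le e^{q|\operatorname{Im}z|}$. On the disk $|y|\le4$ we thus have $|f|\le e^{4q/\lambda}+\sinh4\le29e^{4q/\lambda}$. At $y_0=\lambda\arcsin((1+\eta)/\lambda)\in[1,3]$ we have $|f(y_0)|\ge\eta$.

Consider the harmonic measure of the slit in $\{|y|<4\}\setminus[-\zeta,\zeta]$, and let $\omega>0$ be its minimum over base points in $[1,3]$. Since $\log|f|$ is subharmonic, the two-constants inequality gives $\eta\le\eps^\omega\cdot29e^{4q/\lambda}$. For $\eps\le(\eta/29)^{2/\omega}$, this implies $q\ge\frac\omega8\lambda\lge$.
\end{proof}

\begin{theorem}[Right-hand-side queries for a fixed pair]\label{thm:rhs}
Fix $A$ and $B$ with $\sigma:=1/\sep(A,-B)<\infty$. Let $\beta\le\sigma/(1+\eta)$ and $\eps\le\eps_0(\eta)$. Any circuit that solves \eqref{eq:syl} for this pair and all $\norm C\le\frac12$ has $q_C=\Omega(\frac\sigma\beta\lge)$.
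\end{theorem}
\begin{proof}
Choose $C_0$ of norm one whose solution $X_0$ has norm $\sigma$, and unit vectors with $u^*X_0v=\sigma$. Take $C=C_0\sin\theta$ and $\lambda=\sigma/\beta$. For $|\theta|\le1/(2\lambda)$, we have $\norm C\le\frac12$, $\norm X\le\beta/2$, and $u^*Xv/\beta=\lambda\sin\theta$. Apply Lemma~\ref{lem:gain}.
\end{proof}

For every stable $A$ and $B=A^*$, this matches Theorem~\ref{thm:gram} with $\kappa=\sigma$.

\subsection{A chain with a large Gramian}
For the strip regime we need a resolvent that stays near its maximum on an interval of constant length.

\begin{lemma}[Flat resolvent]\label{lem:chain}
There is an absolute $c_0\in(0,1)$ such that, for all large $\gamma$, some stable matrix $A_0$ of size $O(\log\gamma)$ has $\norm{A_0}\le\frac14$, $\gamma_{A_0}\le\gamma/4$, and Gramian $\norm{P_0}\ge c_0\gamma^2$.
\end{lemma}
\begin{proof}
Let $T$ be $k\times k$, with $T_{11}=T_{j,j+1}=1$, $T_{j+1,j}=-1$, and all other entries zero. Put $\Gamma=\diag(8^{-j})$ and $A_0=\Gamma T\Gamma^{-1}/40$. Then $\norm{A_0}\le(8+\frac18+1)/40\le\frac14$.

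For real $t$, define $v_0=1$, $v_1=t$, and $v_{j+1}=tv_j-v_{j-1}$. Induction gives
\[
\det(T+it\I)=i^kv_k+i^{k-1}v_{k-1},\qquad v_k^2-tv_kv_{k-1}+v_{k-1}^2=1.
\]
So $d:=|\det(T+it\I)|^2=v_k^2+v_{k-1}^2$ satisfies $|d-1|\le|t|d/2$. In particular, $d>0$ for all $t$, $d\le2$ for $|t|\le1$, and $d\ge\frac25$ for $|t|\le3$. Since $H(T)\succeq0$ and $T$ has no imaginary eigenvalue, $A_0$ is stable.

Let $R(t)=(T+it\I)^{-1}$. For $j\le l$, the cofactor formula shows that $|R_{jl}|=|R_{lj}|$ is $d^{-1/2}$ times the moduli of the leading principal minor of order $j-1$ and the trailing principal minor of order $k-l$. For $|t|\le3$, the three-term recurrence bounds such a minor of order $x$ by $4^x$. Hence
\[
\norm{\Gamma R\Gamma^{-1}}\le2\sum_{j\le l}8^{l-j}\cdot2\cdot4^{j-1+k-l}\le2\cdot8^k.
\]
For $|t|\ge3$, we have $\norm R\le1$, because the skew-Hermitian part of $T$ has norm at most $2$. Then $\norm{\Gamma R\Gamma^{-1}}\le8^{k-1}$. Since $(A_0+i\tau\I)^{-1}=40\Gamma R(40\tau)\Gamma^{-1}$, it follows that $\gamma_{A_0}\le80\cdot8^k$.

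Finally, $|R_{1k}|^2=1/d\ge\frac12$ for $|t|\le1$. Plancherel's theorem gives
\[
\norm{P_0}\ge\frac1{2\pi}\int_{-1/40}^{1/40}\bigl|[(A_0+i\tau\I)^{-1}]_{1k}\bigr|^2d\tau\ge\frac{20}\pi8^{2k-2}.
\]
Take the largest $k$ with $80\cdot8^k\le\gamma/4$.
\end{proof}

A direct sum with $\I/4$ pads $A_0$ to any larger dimension and preserves these properties.

\subsection{Matching bounds in the three regimes}
\begin{theorem}[Simultaneous optimality]\label{thm:lower}
Let $\eps\le\eps_0(\eta)$.
\begin{enumerate}[leftmargin=2em,label=\textup{(\alph*)}]
\item Let $\mu\le1/256$, $\kappa=1/(2\mu)$, and $n\ge2$. Any circuit solving \textup{(R1)}, and hence any circuit solving \textup{(R3)}, has
\[
q_A,q_B=\Omega(\kappa\lge)\ \text{ if }\beta\le2\kappa,\qquad q_C=\Omega\bigl(\tfrac\kappa\beta\lge\bigr)\ \text{ if }\beta\le\kappa/(1+\eta).
\]
The bounds on $q_A+q_B$ and on $q_C$ hold already for the subclass $B=A^*$.
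\item Let $\gamma$ be sufficiently large, $\beta\le5\gamma$, and $n\ge n_0(\gamma)$, where $n_0(\gamma)=O(\log\gamma)$. Any circuit solving \textup{(R2)} has
\[
q_A,q_B=\Omega\Bigl(\frac{\gamma^2}{\max\{1,\beta\}}\lge\Bigr),\qquad q_C=\Omega\Bigl(\frac{\gamma^2}\beta\lge\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The map $(A,B,C,X)\mapsto(B^*,A^*,C^*,X^*)$ replaces $M$ by a matrix unitarily similar to $-M^*$ and preserves both classes. It therefore suffices to treat $q_A$ and $q_C$.

\smallskip\noindent\emph{A common family.}
Let $A_0,A_1$ be stable with norm at most $\frac14$. Let $A_0P_0+P_0A_0^*=\I$ and $h=\norm{P_0}$. Take $0<\xi\le\beta/4$ with $\xi\norm{A_1+A_0^*}\le\frac14$. For $s=\frac12\sin\theta$, set
\begin{equation}\label{eq:family}
A=\begin{bmatrix}A_0&-s\I\\0&A_1\end{bmatrix},\quad
B=\begin{bmatrix}A_0^*&0\\0&A_1^*\end{bmatrix},\quad
C=\xi\begin{bmatrix}0&0\\A_1+A_0^*&0\end{bmatrix},\quad
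X=\xi\begin{bmatrix}sP_0&0\\\I&0\end{bmatrix}.
\end{equation}
Multiplication verifies \eqref{eq:syl}. Both coefficients are stable, $\norm M\le1$, and only the oracle for $A$ depends on $\theta$. In a top eigenvector of $P_0$, the diagonal matrix element of $X/\beta$ is $\lambda\sin\theta$, where $\lambda=\xi h/(2\beta)$. If $\zeta\le\frac14$ and $|\theta|\le\zeta/\lambda$, then
\[
|s|\le\zeta/(2\lambda),\qquad\norm X\le\xi+\zeta\beta\le\beta/2.
\]
Lemma~\ref{lem:gain} gives $q_A=\Omega(\lambda\lge)$, provided that $\lambda\ge2$ and these inputs belong to the class.

\smallskip\noindent\emph{Part (a).}
Take $A_0=A_1=2\mu\I$, $\xi=\beta/16$, and $\zeta=1/32$. The condition on $\xi$ holds because $\beta\le1/\mu$. Here $h=1/(4\mu)$ and $\lambda=1/(128\mu)\ge2$. Also $|s|\le2\mu$, so $H(A)\succeq(2\mu-|s|/2)\I\succeq\mu\I$. This proves the bound on $q_A$. The second block column of $X$ vanishes, so $X$ remains the solution when $B$ is replaced by $A^*$; the amplitude then has degree at most $q_A+q_B$. For $q_C$, apply Theorem~\ref{thm:rhs} to $A=B=\mu\I$, for which $\sigma=\kappa$ and $\norm M\le\mu+\frac12\le1$.

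\smallskip\noindent\emph{Part (b).}
Suppose the resolvent of a matrix is at most $\gamma/2$ on the imaginary axis. By a Neumann series, every perturbation of it of size at most $1/(2\gamma)$ has resolvent at most $\gamma$ on $|\operatorname{Re}z|\le1/(2\gamma)$. We use this twice, with $A_0$ from Lemma~\ref{lem:chain} and $\zeta=c_0/40$.

For $q_A$, take $A_1=\I/4$ and $\xi=\min\{1,\beta\}/4$ in \eqref{eq:family}. At $s=0$, the diagonal blocks of $(it\I-M)^{-1}$ have norm at most $\gamma/4$. The off-diagonal block is, up to sign,
\[
(A-it\I)^{-1}C(B+it\I)^{-1}=X(B+it\I)^{-1}+(A-it\I)^{-1}X,
\]
which has norm at most $2\xi\gamma/4\le\gamma/8$. So the resolvent is at most $\gamma/2$. Moreover, $\lambda=h/(8\max\{1,\beta\})\ge c_0\gamma/40\ge2$, and hence $|s|\le1/(2\gamma)$. The inputs satisfy (R2), and the bound on $q_A$ follows.

For $q_C$, take $A=A_0$, $B=A_0^*$, and $C=\I\sin\theta$, so that $X=P_0\sin\theta$. Put $\lambda=h/\beta\ge c_0\gamma/5$. For $|\theta|\le\zeta/\lambda$, we have $\norm C\le1/(2\gamma)$ and $\norm X\le\beta/2$. These inputs satisfy (R2), and Lemma~\ref{lem:gain} applies.
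\end{proof}

\begin{remark}[The strip normalization of Wang and Liu]
Let $\gamma$ be large and $\beta\ge5\gamma$, and require absolute error at most one. In the last family, compare $\theta=0$ with $\theta=\arcsin(1/(2\gamma))\le1/\gamma$. The two amplitudes differ by at least $(h/(2\gamma)-2)/\beta$. Bernstein's inequality $|p'|\le q_C$ then gives $q_C\beta=\Omega(\gamma^2)$. So when $q_C=O(1)$, the normalization $O(\gamma^2)$ of \cite{WL} is optimal in (R2), whereas their $O(\mu^{-2})$ in (R1) can be replaced by $1/(2(1-\eta)\mu)$.
\end{remark}

\section{Discussion}
Under a FoV gap or a Gramian bound, lowering the normalization toward $\norm X$ increases only the number of right-hand-side queries. Under a strip-resolvent bound, it also increases the number of coefficient queries, until $\beta$ reaches one.

The algorithms need the conditioning parameters and an upper bound on $\norm X$ in advance. We have not optimized the dependence on $\eta$, and we do not determine $q_C$ uniformly as $\beta/\kappa\to1$. Theorem~\ref{thm:lower} is a worst-case statement. For a particular pair with $B\ne A^*$, the Gramian bound can exceed $1/\sep(A,-B)$, and additional information such as the nodewise profiles of \cite{WL} may give a better circuit. We prove no matching lower bound for the generalized equation, and we do not treat the matrix roots, geometric means, or Riccati equations considered in \cite{WL}.

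\appendix
\section{Block-encoding rules}\label{app}
We use the following standard rules \cite{GSLW}. Normalizations multiply under products, and the errors of unit-normalized encodings of contractions add. A linear combination $\sum_kf_kT_k$ of unit-encoded matrices has normalization $\sum_k|f_k|$ and needs one call to the operation that applies the $k$th encoding conditionally on $k$. One rotated ancilla raises a normalization to any larger value. A sub-block specified by the values of some qubits is extracted with bit flips.

For $N$ and $K$ powers of two, all oracle-free factors in this paper have exact unit block-encodings:
\begin{itemize}[leftmargin=2em]
\item for $Z$, increment and record overflow in an ancilla;
\item for $\Delta$, compare $k$ with a uniform superposition over $l\in\{0,\dots,N-1\}$, flag $l<k$, and undo the superposition;
\item for a coordinate projector or for $\Sigma_x^{-1}$ with $x\ge1$, use one multiply controlled rotation;
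\item for $\diag(\cos(2\pi l/K))$, rotate one ancilla once for each bit of $l$.
\end{itemize}

\begin{lemma}[{Robust oblivious amplification \cite[Theorem~28 of the arXiv version]{GSLW}}]\label{lem:oaa}
Let $\mathcal U$ be unitary and let $k$ be odd. If the encoded block of a circuit is within $\delta$ of $\sin(\frac\pi{2k})\,\mathcal U$, then $k$ calls to the circuit and its adjoint give a $(1,2k\delta)$-block-encoding of $\mathcal U$.
\end{lemma}

A normalization $\alpha\ge1$ is brought to this form by raising it to $1/\sin(\frac\pi{2k})$ for an odd $k=O(\alpha)$.

\end{document}
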